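# How Bad Can a Perturbed Instance for k-Means++ Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brunsch and Röglin built instances on which k-means++ seeding loses a factor $\Omega(\log k)$ with overwhelming probability. They asked whether its expected ratio has a bound in terms of the dimension $d$ alone, perhaps $O(\log d)$. In the worst case it does not. We determine how much of this bad behavior survives noise. An adversary places any number $n>k$ of points in $[0,1]^d$, and each is perturbed by Gaussian noise of standard deviation $\sigma\le 1/d$. We show that the largest possible expected ratio of the seeding is
$$\Theta\big(\min\{\log k,\ d\,(1+\sigma^{-2}k^{-2/d})\}\big),$$
with absolute constants. This is $\Theta(\log k)$ for $k\le\sigma^{-d/2}$ and $\Theta(d)$ for all $k\ge\sigma^{-d}$. The lower bound resists restarts: for most outcomes of the noise, a run beats it only with probability at most $\exp(-k^{1-\varepsilon})$, for any fixed $\varepsilon>0$.

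## 1 Introduction

The *k-means problem* asks for $k$ centers that minimize the *potential* $\sum_{x\in X}D(x)^2$ of a finite set $X\subseteq\mathbb R^d$, where $D(x)$ is the distance from $x$ to its nearest center. In practice it is usually attacked with Lloyd's algorithm, started from the k-means++ seeding of Arthur and Vassilvitskii [3]:

1. Draw the first center uniformly from $X$.
2. Until there are $k$ centers, add a point $x\in X$ drawn with probability proportional to $D(x)^2$.

Let $\Phi_j$ be the potential after $j$ draws and $\mathrm{OPT}_j$ the least potential of any $j$ centers. The expected approximation ratio of the seeding on $X$ is $\rho(X)=\mathbf E[\Phi_k\mid X]/\mathrm{OPT}_k$.

We study it in the model of smoothed analysis. An adversary picks $n>k\ge2$ and $a_1,\dots,a_n\in[0,1]^d$. The input consists of the points $x_i=a_i+\sigma z_i$, where $0<\sigma\le1$ and the $z_i$ are independent standard Gaussian vectors. Let $R(k,d,\sigma)$ be the supremum of $\mathbf E[\rho(X)]$ over the adversary's choices.

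**Previous work.** The worst-case ratio is $\Theta(\log k)$ [3]. Makarychev, Reddy, and Shan improved the upper bound to $5(\ln k+2)$ [9], and Reddy recently found the exact value, which is $2\ln k+O(1)$ [10].

Brunsch and Röglin showed that restarts do not remove the logarithm: on their instances, a ratio of $(2/3-\varepsilon)\ln k$ has exponentially small probability [5]. These instances have dimension $\Theta(k^2)$, which led them to ask for a bound depending only on $d$. Bhattacharya, Jaiswal, and Ailon ruled this out with planar instances [4]. The distances in that construction span a range exponential in $k$, so very little noise erases its fine structure.

Arthur, Manthey, and Röglin used Gaussian perturbations to explain the running time of Lloyd's algorithm [2]. Rozhoň smoothed the number of centers instead of the points, and obtained a constant ratio with constant probability for random $k$ [11]. For perturbed points and prescribed $k$, we know of no earlier bound that improves on $O(\log k)$.

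**Our contribution.** The decisive parameter is
$$\Delta=\frac1{\sigma k^{1/d}},$$
the spacing of $k$ evenly spread points in units of the noise.

**Theorem 1.** *For all $k\ge2$, $d\ge1$ and $0<\sigma\le1/d$,*
$$R(k,d,\sigma)=\Theta\big(\min\{\log k,\ d(1+\Delta^2)\}\big).$$
*In particular, $R=\Theta(\log k)$ if $k\le\sigma^{-d/2}$, and $R=\Theta(d)$ if $k\ge\sigma^{-d}$.*

So for large $k$, perturbed inputs do have the dimension-only bound asked for in [5], but it is linear in $d$ rather than logarithmic. Theorem 1 combines two results that hold for all $\sigma\le1$. The first is a bad instance that survives both noise and restarts.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is $c>0$ with the following property. Let $k\ge2$, $d\ge1$, $0<\sigma\le 1$ and*
$$r=\min\Big\{\log k,\ d(1+\Delta^2),\ d\log\Big(1+\frac1{d\sigma^2}\Big)\Big\}.$$
*There are points $a_i$ such that, with probability at least $9/10$ over the noise, k-means++ seeding is a $cr$-approximation on $X$ with probability at most $\exp(-k^{1-\varepsilon})$.*

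The second limits every construction.

**Theorem 3.** *For all $n>k\ge2$, $d\ge1$, $0<\sigma\le1$ and all $a_i\in[0,1]^d$:*

1. $\mathbf E[\rho(X)]=O(d(1+\Delta^2))$.
2. *If $n\ge2k$, then also $\mathbf E[\rho(X)]=O(\log(2/\sigma))$.*

Our bad instance has many isolated points, and $n$ can be close to $k$. Part 2 shows that $n<2k$ is unavoidable for ratios far above $\log(2/\sigma)$.

To deduce Theorem 1, note that for $\sigma\le1/d$ the third term of $r$ is at least $d\log(1+1/\sigma)$. This exceeds $\log k$ if $k\le\sigma^{-d}$, and it is $\Omega(d(1+\Delta^2))$ otherwise. Thus Theorem 2 gives the lower bound. The upper bound follows from Theorem 3 and [3].

## 2 Construction and Analysis of a Robust Bad Instance

### 2.1 Tools

Logarithms are natural, and all implied constants are absolute. We use four Gaussian estimates, proved in Appendix A. Here $z$ is a standard Gaussian vector.

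- **(G1)** If $y=a+\sqrt2\sigma z$ and $0<u\le u'$, then $\Pr[\|y\|\le u]\le(u/u')^de^{u'^2/(4\sigma^2)}\Pr[\|y\|\le u']$.
- **(G2)** For $u>0$ we have $\Pr[\|z\|^2\ge u]\le2^{d/2}e^{-u/4}$, and for $i\ne j$,
$$\Pr\big[\|x_i-x_j\|\le u\sigma\sqrt d\big]\le(2u)^d\exp\Big(-\frac{\|a_i-a_j\|^2}{(u^2+4)\sigma^2}\Big).$$
- **(G3)** For real $m\ge1$ and $\beta>0$ there is a set of at most $m$ points with the following property. Every random vector whose coordinates have fourth moments at most $\beta^4$ has expected squared distance $O(d\beta^2m^{-2/d})$ from the set.
- **(G4)** Fix $n'\ge2j$ of the indices and $\theta\in(0,1)$. With probability at least $1-6\theta$, every set of at most $j$ centers leaves at least $n'/4$ of these points with $D(x)>\theta\sigma\sqrt d\,j^{-1/d}/4$.

We also use the exponential race of [9]. The first center is drawn at time $0$. Afterwards each point $x$ becomes a center at rate $D(x)^2$, until all points are centers. The first $k$ centers are distributed as in k-means++.

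For fixed $X$, let $\ell_x$ be the squared distance from $x$ to the nearest other input point. Write $\|V\|_2=\mathbf E[V^2]^{1/2}$. The following facts are proved in Appendix B.

- **(R1)** Given $Z$ disjoint pairs of points, each at squared distance at most $\lambda$, the number of pairs that contain a non-center at time $\tau$ stochastically dominates $\mathrm{Bin}(Z,e^{-\lambda\tau})$.
- **(R2)** At time $\tau$, we have $\|D(x)^2\|_2\le3e^{-\tau\ell_x/4}/\tau$.
- **(R3)** Suppose $S\subseteq X$ has potential at most $W$ with respect to some set of at most $q$ points, $q\ge1$. Then the potential of $S$ at time $\tau$ has 2-norm $O(W+q/\tau)$. Moreover, there is an absolute constant $C$ such that, for $y\ge C(q+\tau W)$, the set $S$ contains more than $y$ centers at time $\tau$ with probability at most $2e^{-y/C}$.

### 2.2 Construction

The instance consists of a *reservoir*, which attracts too many centers, and of *dust*, where these centers are then missing. The layout of one large cluster next to isolated points also occurs in the worst-case input of [10]. As in [5], the two parts must be balanced so that wasted centers are both likely and expensive.

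Let $\gamma=\min\{\varepsilon/2,\,1/12800\}$ and $t=\gamma r$. We may assume that $t$ exceeds any given absolute constant. Otherwise $cr<1$ for small $c$, and Theorem 2 is trivial. Put
$$m=\lceil ke^{-t}\rceil,\qquad L=dk^{-2/d},\qquad w=d\sigma^2m^{-2/d},\qquad \delta=\sqrt L/10 .$$
Then $k^{1-\gamma}\le m\le2ke^{-t}\le k/4$.

The dust consists of $N=k-m$ points $a_i\in[1/2,1]^d$ at mutual distances at least $\delta$. They can be chosen greedily, because $k$ balls of radius $\delta$ have total volume at most $(\sqrt{2\pi e}/10)^d<2^{-d}$.

The reservoir consists of $n_0=\lceil C_1mL/(tw)\rceil$ points $a_i=0$. The absolute constant $C_1\ge8$ is fixed below.

Since $t\le\frac d3\log(1+\frac1{d\sigma^2})$, we have $\sigma^{-2}\ge d(e^{3t/d}-1)\ge te^{2t/d}$. Hence $t\le L/w\le\sigma^{-2}$, and so
$$8m\le n_0\le2C_1m\sigma^{-2},\qquad C_1\frac{mL}t\le n_0w\le2C_1\frac{mL}t. \tag{1}$$

### 2.3 The Effect of the Noise

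Call a point a *stray* if the noise moves it by more than $\sqrt d/8$. A dust point and a reservoir point that are not strays have distance at least $\sqrt d/4$. Let $\eta=e^{-9}$. We claim that each of the following events has probability at least $0.99$.

- **(E1)** There are at most $m/4$ strays.
- **(E2)** At most $m/4$ dust points have another dust point within distance $\eta\delta$.
- **(E3)** $\mathrm{OPT}_k=O(n_0w)$.
- **(E4)** The reservoir satisfies (G4) with $j=4m$ and $\theta=1/600$.

For (E1), note that $\sigma^{-2}\ge r\ge12800\,t$. By (G2), a point strays with probability at most $2^{d/2}e^{-d/(256\sigma^2)}\le e^{-1/(512\sigma^2)}$. There are at most $m(e^t+2C_1\sigma^{-2})$ points, so at most $m/400$ stray in expectation. Now apply Markov's inequality.

For (E2), fix a dust index $i$ and let $y=a_i+\sqrt2\sigma z$. The probability that $x_i$ has such a neighbor is at most
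$$p=\sum_{j\ne i}\Pr[\|y-a_j\|\le\eta\delta],$$
where $j$ ranges over the dust. The open balls of radius $\delta/2$ around the dust positions are disjoint, and $\delta^2/\sigma^2=d\Delta^2/100$. So (G1) and (G2) give, respectively,
$$p\le(2\eta)^de^{d\Delta^2/1600}\qquad\text{and}\qquad p\le\Pr[\|y-a_i\|\ge\delta/2]\le2^{d/2}e^{-d\Delta^2/3200}.$$
Use the first bound if $\Delta<100$ and the second otherwise. In both cases $p\le e^{-d(1+\Delta^2)/6400}\le e^{-2t}$. Thus $kp\le m/400$, and Markov's inequality applies again.

For (E3), make every dust point a center and give the reservoir the $m$ centers from (G3). Event (E4) follows from (G4) and (1).

From now on, fix an input that satisfies (E1)–(E4). It has two further properties.

First, while the reservoir contains fewer than $3m$ centers, its potential is at least $c_1n_0w$, where $c_1>0$ is absolute and independent of $C_1$. To see this, apply (E4) to the at most $4m$ centers that are reservoir points or strays. At least $n_0/4-m/4\ge n_0/8$ non-stray reservoir points have squared distance $\Omega(w)$ from them. Their squared distance from all other centers is at least $d/16\ge w/16$. We take $c_1\le1$ and set $C_1=768/c_1$.

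Second, the dust contains at least $k/8$ disjoint pairs at distance at most $8\sqrt L$. Indeed, at least $k/2$ dust points are not strays, and they lie in a ball of radius $\sqrt d/2$. Take a maximal family of such pairs among them. If $8\sqrt L\ge\sqrt d$, at most one point remains unpaired. Otherwise a volume comparison shows that at most $(1+\sqrt d/(8\sqrt L))^d\le k/4^d$ points remain.

### 2.4 Analysis of the Race

Consider time $\tau=t/(128L)$. By (R1), the number of non-centers in the dust dominates a binomial variable with mean at least $ke^{-t/2}/8\ge4m$. By a Chernoff bound it is at least $2m$, except with probability $e^{-m/2}$.

Until it holds $3m$ centers, the reservoir gains centers at rate at least $c_1n_0w\ge6m/\tau$. So it holds $3m$ centers by time $\tau$, except with probability $e^{-3m/4}$.

Suppose both events occur. When the reservoir receives its $3m$-th center, there are at most $3m+(N-2m)=k$ centers in total. The output of k-means++ therefore contains at least $3m$ reservoir points, and hence at most $N-2m$ dust points.

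At least $N-m/2$ dust points are neither strays nor counted in (E2). The balls of radius $\eta\delta/2$ around them are disjoint. Only dust points and strays can lie in these balls, so at most $N-2m+m/4$ of the balls contain a center. At least $m$ contain none, which gives
$$\Phi_k\ge m\eta^2\delta^2/4=\Omega(mL).$$
By (E3) and (1), $\mathrm{OPT}_k=O(mL/t)$. The ratio is therefore $\Omega(t)=\Omega(\gamma r)$, except with probability $2e^{-m/2}\le\exp(-k^{1-\varepsilon})$. This proves Theorem 2.

## 3 Analysis of Arbitrary Perturbed Instances

### 3.1 Reduction to the Optimal Potentials

Fix $X$ and an optimal $k$-clustering. A cluster is *covered* once it contains a center. Let $H_j$ be the potential of the covered clusters after $j$ draws. We use three results of [9], valid for every input:
$$\rho(X)\le5(\log k+2),\qquad \mathbf E[H_j]\le5\,\mathrm{OPT}_k,\qquad \mathbf E[\Phi_{2j}]\le15\,\mathrm{OPT}_j. \tag{2}$$

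The next argument is a truncated form of Dasgupta's potential argument [6]. It also uses the estimate $\Phi_j\ge\mathrm{OPT}_j$ for wasted draws, as in [11].

Let $\Lambda\in(0,\infty]$. After $j$ draws there are $u_j\ge k-j$ uncovered clusters. Truncate the potential of each at $\Lambda$, and let $A_j$ be the average of the truncated values ($0$ if $u_j=0$). Let $Y$ be the total amount cut off after $k$ draws, so that $\Phi_k=H_k+u_kA_k+Y$.

A draw from a covered cluster is *wasted*, and it cannot increase $A_j$. Any other draw removes an uncovered cluster chosen in proportion to its potential. By Chebyshev's sum inequality, its expected truncated potential is at least $A_j$. Hence $(A_j)$ is a supermartingale. Since $u_k$ is the number of wasted draws, and draw $j+1$ is wasted with conditional probability $H_j/\Phi_j$,
$$\mathbf E[u_kA_k]\le\sum_{j=1}^{k-1}\mathbf E[A_jH_j/\Phi_j]. \tag{3}$$
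We have $A_j/\Phi_j\le\min\{1/(k-j),\,\Lambda/\mathrm{OPT}_j\}$. Using (2) and reversing the order of summation,
$$\mathbf E[\Phi_k]\le5\,\mathrm{OPT}_k\Big(1+\sum_{j=1}^{k-1}\min\Big\{\frac1j,\frac\Lambda{\mathrm{OPT}_{k-j}}\Big\}\Big)+\mathbf E[Y]. \tag{4}$$
We bound such sums by the elementary inequality
$$\sum_{1\le j\le M}\min\{1/j,\theta\}\le2+\log\max\{1,M\theta\}. \tag{5}$$

For a first application, let $k\ge4$, $\Lambda=\infty$ and $j_*=2\lfloor k/4\rfloor$. The $j$-th term of (3) is at most $5\,\mathrm{OPT}_k/(k-j)$. For $j\ge j_*$ it is also at most $\mathbf E[A_{j_*}]\le30\,\mathrm{OPT}_{\lfloor k/4\rfloor}/k$. So (5) yields
$$\rho(X)=O\Big(1+\log\frac{\mathrm{OPT}_{\lfloor k/4\rfloor}}{\mathrm{OPT}_k}\Big). \tag{6}$$

Now let $X$ be a perturbed input with $n\ge2k$. By (G3), Markov's inequality and (G4), with probability at least $1-7\theta$,
$$\mathrm{OPT}_{\lfloor k/4\rfloor}=O(ndk^{-2/d}/\theta)\qquad\text{and}\qquad\mathrm{OPT}_k=\Omega(\theta^2\sigma^2ndk^{-2/d}).$$
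Inserting this into (6) and integrating the resulting tail bound proves Part 2 of Theorem 3. The case $k<4$ follows from (2).

### 3.2 How to Choose the Scale?

For Part 1, let $\alpha=\max\{1,32\Delta\}$. We show that there are absolute constants $C_0,C'$ such that
$$\Pr[\rho(X)>C'\log K]=O(1/K)\qquad\text{for every }K\ge e^{C_0d\alpha^2}. \tag{7}$$
Integrating (7) gives $\mathbf E[\rho(X)]=O(d\alpha^2)$, as required. We choose $C_0$ so large that $K$ exceeds each factor $e^{O(d\alpha^2)}$ arising below. By (2) we may assume $k\ge K^{100}$.

Rescale so that the noise has standard deviation $1$. The $a_i$ now lie in a cube of side $\Delta k^{1/d}$. Cover it by a grid of cubes of side $\alpha$. A *group* $Q$ consists of the $n_Q\ge1$ points whose $a_i$ lie in one grid cube. There are at most $\max\{1,(2\Delta/\alpha)^dk\}\le k/16$ groups. If $\delta_{QQ'}$ is the distance between the cubes of two groups, then summing coordinatewise gives
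$$\sum_{Q'}e^{-\delta_{QQ'}^2/u^2}\le(3+\sqrt\pi u)^d\le(5u)^d\qquad(u\ge1). \tag{8}$$

For a parameter $J>0$, put $h=J^{-1/d}$. Call $Q$ *light* if $n_Q\le J$ and *heavy* otherwise, and define:

| | $g_Q$ | $h_Q$ | $b_Q$ |
|---|---|---|---|
| light | $n_Q^2/J$ | $h$ | $n_Q$ |
| heavy | $J(n_Q/J)^{d/(d+2)}$ | $g_Q^{-1/d}$ | $\min\{n_Q,K^3g_Q\}$ |

Informally, $g_Q$ counts the pairs at distance about $h$ in a light group. In a heavy group it counts the clusters of potential about $h^2$, and the exponent $d/(d+2)$ is familiar from quantization theory [8]. The number $b_Q$ is a generous budget for the centers that $Q$ receives by time $1/h^2$.

Always $g_Q\le b_Q$, and heavy groups satisfy
$$J<g_Q<n_Q,\qquad h_Q<h,\qquad n_Qh_Q^2=g_Qh^2. \tag{9}$$

Let $G=\sum g_Q$ and $B=\sum b_Q$. The function $B-G/K^5$ is continuous in $J$. It tends to $0$ as $J\to0$ and to $n>k$ as $J\to\infty$. We can therefore fix $J$, independently of the noise, such that
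$$B-G/K^5=k,\qquad\text{and hence}\qquad G\le B\le2k. \tag{10}$$

### 3.3 Bounds on the Optimal Potentials

**A lower bound on $\mathrm{OPT}_k$.** We claim that with probability $1-O(1/K)$,
$$\mathrm{OPT}_k\ge Gh^2/K^{35}. \tag{11}$$

Sample each point of $Q$ independently with probability $b_Q/n_Q$, and give it weight $n_Q/b_Q$. For any fixed centers, the expected weighted potential of the sample equals the potential of $X$.

Let $\xi=K^{-13}$. A sampled point of $Q$ is *crowded* if another sampled point, from a group $Q'$ with $h_{Q'}\le h_Q$, lies within distance $\xi h_Q$. For such groups,
$$b_Qh_Q^d\,b_{Q'}\le K^6(g_Q+g_{Q'}).$$
If $Q'$ is heavy, this follows from $b_Qh_Q^d\le K^3$. If $Q'$ is light, then so is $Q$, and the left side is $n_Qn_{Q'}/J\le g_Q+g_{Q'}$.

By (G2) and (8), the groups with $\xi h_Q\le1$ contain in expectation at most
$$\sum_{Q,Q'}K^6(g_Q+g_{Q'})(2\xi)^de^{-\delta_{QQ'}^2/5}\le K^7\xi G$$
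crowded points. Groups with $\xi h_Q>1$ exist only if $J<1$. In that case all groups are heavy and $k\le K^3G$. Each such group has $g_Q<\xi$, so together they contribute at most $kK^3\xi\le K^6\xi G$ sampled points in expectation.

Thus at most $2G/K^6$ points are crowded in expectation. With probability at least $1-4/K$ over the noise, the conditional expectation given $X$ is at most $G/(2K^5)$.

The balls of radius $\xi h_Q/2$ around the uncrowded sampled points are disjoint, so at most $k$ of them contain an optimal center. By (9), each remaining uncrowded point has weighted potential at least
$$\frac{n_Q}{b_Q}\cdot\frac{\xi^2h_Q^2}4\ge\frac{\xi^2h^2}{4K^3}.$$
The expected sample size is $B=k+G/K^5$. Averaging over the sample gives $\mathrm{OPT}_k\ge\frac G{2K^5}\cdot\frac{\xi^2h^2}{4K^3}$, which proves (11).

**Heavy groups.** Apply (G3) around a corner of the group's cube, with $\beta=O(\alpha)$. By (9),
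$$\text{a heavy group has expected potential at most }Kg_Qh^2\text{ with at most }\max\{1,g_Q/16\}\text{ centers.} \tag{12}$$

If $J<1$, then all groups are heavy, and (12) uses at most $k/16+G/16<k/4$ centers. With probability at least $1-1/K$ we then have $\mathrm{OPT}_{\lfloor k/4\rfloor}\le K^2Gh^2$, and (7) follows from (6) and (11). *From now on we assume $J\ge1$, so that $h\le1$.*

Call a group *thin* if $b_Q=n_Q$ and *thick* otherwise. Thick groups are heavy. Write $G=G_1+G_2+G_3$, where the three parts come from the one-point groups, the other thin groups, and the thick groups. If the thin groups hold $n_{\rm thin}$ points, then $B=n_{\rm thin}+K^3G_3$. By (12), with probability at least $1-1/K$,
$$\text{the thick groups have potential at most }K^2G_3h^2\text{ with at most }G_3\text{ centers.} \tag{13}$$

**Close neighbors.** For $s\ge1$, let $\nu(s)$ count the points $x$ of thin groups with $\ell_x\le ds^2h^2$. Heavy thin groups contribute at most $K^3G$. By (G2), the expected number of points of a light group $Q$ with such a neighbor in $Q'$ is at most
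$$n_Q\min\Big\{1,\ \frac{n_{Q'}}J(2s)^de^{-\delta_{QQ'}^2/(5s^2)}\Big\}\le(g_Q+g_{Q'})(2s)^de^{-\delta_{QQ'}^2/(15s^2)}.$$
For light $Q'$ this uses $n_Qn_{Q'}/J\le g_Q+g_{Q'}$. For heavy $Q'$ it uses $\min\{1,y\}\le y^{1/3}$ and $n_Q(n_{Q'}/J)^{1/3}\le g_{Q'}$.

By (8), $\mathbf E[\nu(s)]\le2K^3Gs^{2d}$. Markov's inequality shows that $\nu(2^i)\le K^4G2^{3di}$ for all integers $i\ge0$, except with probability $4/K$. In that case,
$$\nu(s)\le K^5Gs^{3d}\qquad\text{for all }s\ge1. \tag{14}$$

Let $\mathcal E$ be the event that (11), (13) and (14) hold. It depends only on $X$ and has probability $1-O(1/K)$.

**The sum in (4).** Assume $\mathcal E$, and let $j_0=4K^5G$. For $j_0\le j<k$, take $s=(j/j_0)^{1/(3d)}$. By (14), at least $n_{\rm thin}-j/4$ points have $\ell_x>ds^2h^2$. On the other hand, $k-j\le n_{\rm thin}-3j/4$. Any $k-j$ centers therefore miss at least $j/2$ of the disjoint balls of radius $\sqrt d\,sh/2$ around these points. Hence
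$$\mathrm{OPT}_{k-j}\ge\tfrac18\,jdh^2(j/j_0)^{2/(3d)}.$$

We now choose
$$\Lambda=260\,K^{32/d}h^2\log K,\qquad j_1=j_0\big(\Lambda/(dh^2)\big)^{3d/2}\ge j_0.$$
The inequality $y\le e^y$ gives $(260\log K/d)^{3d/2}\le K^{390}$, so $j_1\le K^{O(1)}G$.

For $j>j_1$, the $j$-th term of the sum in (4) is at most $(8/j)(j_1/j)^{2/(3d)}$. These terms add up to $O(d)$. By (5) and (11), the terms with $j\le j_1$ add up to at most $2+\log\max\{1,j_1\Lambda/\mathrm{OPT}_k\}=O(\log K)$. Thus, on $\mathcal E$,
$$\rho(X)\le O(\log K)+\frac{K^{35}\,\mathbf E[Y\mid X]}{Gh^2}. \tag{15}$$

### 3.4 Analysis of the Race

It remains to bound $Y$. Let $T$ be the time at which the $k$-th center is chosen. We show that $T$ is rarely small, so that expensive clusters have time to be covered. For $v\ge1$ put
$$\tau(v)=(J/v)^{2/d}=\frac1{v^{2/d}h^2}.$$
Unless we condition on $X$, probabilities refer to both the noise and the race.

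**Close pairs leave non-centers.** Take any family of groups with $n_Q\ge2$. Let $P=\sum\min\{n_Q,\,vn_Q^2/J\}$ over this family, and let $U$ count its non-centers at time $\tau(v)$. We claim that
$$\mathbf E[e^{-U}]\le e^{-2P/K}. \tag{16}$$

For each group in the family, split a unit cube inside its grid cube into $M_Q=\lceil\max\{J/v,n_Q\}^{1/d}\rceil^d$ equal cubic cells. A cell has squared diameter at most $d/\tau(v)$. Each point of $Q$ falls into a given cell with probability at least $\beta/M_Q$, where $\beta=(2\pi)^{-d/2}e^{-d\alpha^2/2}$. Since $n_Q\beta/M_Q\le1/2$, the cell receives at least two points of $Q$ with probability at least $(n_Q\beta/M_Q)^2/8$.

The number $Z$ of such cells thus satisfies $\mathbf E[Z]\ge\beta^22^{-d-3}P$. Their indicators are negatively associated, because they are increasing functions of distinct bin loads of independently thrown balls [7]. Choose one pair per cell and apply (R1). This gives
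$$\mathbf E[e^{-U}]\le\mathbf E\big[(1-e^{-d}/2)^Z\big]\le\exp(-e^{-d}\mathbf E[Z]/2),$$
and (16) follows.

**The race rarely ends early.** We claim that
$$\Pr[T\le\tau(v),\ \mathcal E]\le3\exp(-\sqrt v/K^6)\qquad\text{for }1\le v\le\sqrt k. \tag{17}$$

Every group has $g_Q\ge b_Q/(K^3J)$. The groups with $n_Q\ge2$ have total budget at least $k-k/16$, whereas $G_1\le k/(16J)$. Therefore
$$G_2+G_3\ge G/(2K^3). \tag{18}$$

*Case $G\ge\sqrt v$.* Consider time $\tau(1)=1/h^2\ge\tau(v)$. On $\mathcal E$, by (13) and (R3), the thick groups hold at most $K^3G_3/2+G/K^5$ centers, except with probability $2e^{-G/K^6}$.

For the thin groups with $n_Q\ge2$ we have $P\ge G_2$. By (16) and Markov's inequality, they hold at least $G_2/K-G/K^5$ non-centers, except with probability $e^{-G/K^5}$.

If both statements hold, then by (18) the number of centers is at most
$$B-\frac{G_2+G_3}K+\frac{2G}{K^5}<B-\frac G{K^5}=k.$$
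This proves (17) in the first case.

*Case $G<\sqrt v$.* Now $G<k^{1/4}$, so the light groups hold at least $k-K^3G\ge k/2$ points. Hence $G\ge k/(2J)$, that is, $J\ge k/(2G)>G$. By (9) there are no heavy groups. It follows that $B=n$ and $G=K^5(n-k)\ge K^5$.

Apply (16) to all groups with $n_Q\ge2$. If one of them has $n_Q\ge J/v$, then $P\ge J/v\ge k^{1/4}/2\ge\sqrt v/2$. Otherwise $P=vG_2\ge\sqrt v/2$ by (18). The event $T\le\tau(v)$ implies $U\le n-k$, which has probability at most
$$e^{n-k-2P/K}\le e^{\sqrt v/K^5-\sqrt v/K}.$$
This completes the proof of (17).

**The potential at a fixed time.** Let $\Phi[\tau]$ be the potential at time $\tau$. Fix $X\in\mathcal E$ and let $s=v^{1/d}$. By (14), summing over the points of thin groups,
$$\sum_xe^{-\tau(v)\ell_x/4}\le\nu(s)+\sum_{i\ge0}\nu(2^{i+1}s)e^{-d4^{i-1}}\le K^6Gv^3.$$
Apply (R2) to these points and (R3) to the thick groups. The triangle inequality for the 2-norm gives, conditionally on $X$,
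$$\|\Phi[\tau(v)]\|_2\le K^7v^5Gh^2. \tag{19}$$

We also need a crude bound for time $0$. If there is a heavy group, then $1\le J<G\le2k$. Otherwise $G=K^5(n-k)\ge1$ and $J\le GJ\le n^2\le4k^2$. In both cases $Gh^2\ge(2k)^{-4}$.

By (9), heavy groups have $n_Q\le g_Q^3$, so $n\le2k+(2k)^3$. The $a_i$ lie in a cube of side at most $\alpha k$, and the index of the first center is independent of the noise. Over both sources of randomness we therefore have
$$\|\Phi_1\|_2=O(nd\alpha^2k^2)\le k^{O(1)}Gh^2. \tag{20}$$

**Bounding $Y$.** Let $v_i=2^{di/2}K^{16}$ and $\tau_i=\tau(v_i)$. Then $\tau_{i+1}=\tau_i/2$, $v_{i+1}\le Kv_i$, and $\Lambda\tau_1=130\log K$. Let $I$ be the last index with $v_I\le\sqrt k$, so that $v_I\ge k^{1/4}$.

Let $Y[\tau]$ be the total amount by which the potentials of uncovered clusters exceed $\Lambda$ at time $\tau$. It is non-increasing and at most $\Phi[\tau]$, and $Y=Y[T]$. Hence
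$$Y\le Y[\tau_0]+\sum_{i=0}^{I-1}\Phi[\tau_{i+1}]\,\mathbf 1_{T\le\tau_i}+\Phi_1\mathbf 1_{T\le\tau_I}. \tag{21}$$

A cluster that contributes to $Y[\tau_0]$ has stayed uncovered throughout $[\tau_1,\tau_0]$ at a rate above $\Lambda$. By (19),
$$\mathbf E[Y[\tau_0]\mathbf 1_{\mathcal E}]\le e^{-\Lambda\tau_1}\,\mathbf E[\Phi[\tau_1]\mathbf 1_{\mathcal E}]\le K^{-130}K^7K^{85}Gh^2=K^{-38}Gh^2.$$

For the other terms of (21) we use the Cauchy–Schwarz inequality with (17), (19) and (20). Since $v_i\ge K^{16}$, we have $\sqrt{v_i}/K^6\ge v_i^{1/8}$. On $\mathcal E$ these terms therefore contribute at most
$$\sqrt3\,Gh^2\Big(\sum_{i\ge0}K^{12}v_i^5e^{-v_i^{1/8}/2}+k^{O(1)}e^{-k^{1/32}/2}\Big).$$
This is at most $K^{-38}Gh^2$, because the $v_i$ grow geometrically, $k\ge K^{100}$, and $K$ is large.

Thus $\mathbf E[Y\mathbf 1_{\mathcal E}]\le2K^{-38}Gh^2$. By Markov's inequality, with probability $1-O(1/K)$ the event $\mathcal E$ holds and the last term of (15) is at most $1$. This proves (7), and with it Theorem 3.

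## 4 Conclusion

For $\sigma\le1/d$ we determined, up to constant factors, how bad a perturbed instance for k-means++ can be. The restart-resistant logarithmic loss found by Brunsch and Röglin survives for $k\le\sigma^{-d/2}$. For $k\ge\sigma^{-d}$ the worst loss is proportional to the dimension.

Two questions remain open. For larger noise our bounds need not match: for constant $\sigma$ and large $k$ they leave the range between $\Omega(1)$ and $O(d)$. We suspect that $1+r$, with $r$ as in Theorem 2, is the right order for all $\sigma\le1$. Also, our upper bounds remain valid after Lloyd's iterations, but our lower bound concerns the seeding only. We do not know whether a loss of $\Omega(d)$ can survive those iterations for large $k$.

## A Estimates (G1) to (G4)

- **(G1)** By symmetry of the ball, $\Pr[\|y\|\le u]$ equals a factor independent of $u$ times
$$u^d\int_{\|p\|\le1}e^{-u^2\|p\|^2/(4\sigma^2)}\cosh\Big(\frac{u\langle p,a\rangle}{2\sigma^2}\Big)\,dp.$$
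The hyperbolic cosine is non-decreasing in $u$. For $u\le u'$ the exponential lies in $[e^{-u'^2/(4\sigma^2)},1]$.

- **(G2)** Apply Markov's inequality to the Gaussian integrals $\mathbf E[e^{\|z\|^2/4}]=2^{d/2}$ and
$$\mathbf E\big[e^{-\|x_i-x_j\|^2/(u\sigma)^2}\big]=(1+4/u^2)^{-d/2}\exp\Big(-\frac{\|a_i-a_j\|^2}{(u^2+4)\sigma^2}\Big).$$
Then use $e(1+4/u^2)^{-1/2}\le2u$.

- **(G3)** This is a simple case of Pierce's lemma, see [8]. By scaling, let $\beta=1$. Put $q=\lfloor(m^{1/d}+1)/2\rfloor\ge m^{1/d}/3$. For each coordinate $y$, round $|y|/(1+|y|)$ down to a multiple of $1/q$, invert this map, and restore the sign. There are $(2q-1)^d\le m$ possible results. The error in a coordinate is at most $(1+|y|)^2/q$, and its square has expectation $O(q^{-2})$.

- **(G4)** Suppose that at least $3n'/4$ points lie within the stated radius of $j$ centers. By convexity, at least $\frac{3n'}8(\frac{3n'}{4j}-1)\ge\frac{3n'^2}{32j}$ pairs are within twice that radius. By (G2), the expected number of such pairs is at most $\theta n'^2/(2j)$. Markov's inequality finishes the proof.

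## B Estimates (R1) to (R3)

We use the standard thinning comparison: events with rate at most (or at least) $\lambda$ can be coupled to a Poisson process of rate $\lambda$.

- **(R1)** Once one point of a pair is a center, the other has rate at most $\lambda$. So each incomplete pair is completed at rate at most $\lambda$, whatever the history. By thinning, the completion times dominate independent exponential variables of rate $\lambda$.

- **(R2)** If $D(x)^2>u\ge0$ at time $\tau$, then $x$ has remained a non-center at rate at least $\max\{u,\ell_x\}$. This has probability at most $e^{-\tau(u+\ell_x)/2}$. Integrating against $2u\,du$ gives $\mathbf E[D(x)^4]\le8e^{-\tau\ell_x/2}/\tau^2$.

- **(R3)** We follow the core argument of [1]. Split $S$ into at most $q$ parts whose potentials around their centroids add up to at most $W$. Consider a part with $p$ points, centroid $\mu$ and potential $W'$ around $\mu$. Put $V=pD(\mu)^2$. The current potential of the part is at most $W'+V$. Call the part *settled* if $V\le8W'$.

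  The *core* $\{x:p\|x-\mu\|^2\le2W'\}$ contains at least $p/2$ points, and a center in the core settles the part. While the part is unsettled, core points have $D(x)\ge D(\mu)/2$. The core then has total rate at least $V/8$, which is at least one ninth of the rate of the part.

  Consequently $\Pr[V>u]\le e^{-\tau u/8}$ at time $\tau$, for all $u\ge8W'$. The potential of the part thus has 2-norm $O(W'+1/\tau)$. Summing over the parts proves the first statement.

  Each draw from an unsettled part settles it with conditional probability at least $1/9$, and this happens at most $q$ times. Draws from settled parts occur at total rate at most $9W$. For $y\ge C(q+\tau W)$ and $C$ large, Chernoff bounds show that each kind of draw occurs more than $y/3$ times with probability at most $e^{-y/C}$. Adding the first center proves the second statement.
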